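# Limits of Lipschitz-Constrained Epi-Spline Estimators for Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine the maximum likelihood estimator of Royset and Wets that selects a bounded density with Lipschitz modulus $\kappa$ among the splines of degree $p$ on a simplicial partition, here of the unit cube in $\mathbb R^d$. The estimator was asserted to be strongly consistent whenever the mesh size vanishes. We show that, for $d\ge2$, this holds only if the actual density is a polynomial of degree at most $p$. For $d\ge3$, we identify all limits of the underlying spline classes: they are exactly the closed, convex, symmetric sets of $\kappa$-Lipschitz functions that contain the $\kappa$-Lipschitz polynomials of degree at most $p$. Each such set occurs along face-to-face triangulations. It also occurs without any degenerating simplexes if hanging vertices are permitted. For suitable densities, the partitions can then steer the estimated mode to any prescribed point. Partitions that are both face-to-face and shape regular restore consistency. With mesh size $h$, they permit approximation to order $h\log(1/h)$ with no increase in the Lipschitz modulus. For $p=1$ and $d\ge 2$, the logarithm cannot be removed, even on the standard triangulation.

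**Keywords:** constrained maximum likelihood, sieves, epi-splines, Lipschitz densities, inconsistency, set-convergence, locking.

## 1 Introduction

A nonparametric estimator is usually computed over a finite-dimensional subclass, or sieve [8]. When side conditions are present, it is not enough that the sieve approximates the densities of interest. It must do so with functions that themselves satisfy the side conditions.

Royset and Wets [15] develop a consistency theory for constrained maximum likelihood in the hypo-distance, a metric under which modes converge along with densities. Their Theorem 3.6 covers sieves $F^n$ that set-converge to the intended class $F^0$. Their Subsection 4.10 applies it to Lipschitz densities and piecewise polynomial epi-splines [16], and concludes that a vanishing mesh size suffices for strong consistency. The argument uses the assertion that a function with modulus $\kappa$ lies within $\kappa$ times the mesh size of a first-order epi-spline with the *same* modulus. (We refer throughout to the version of June 2017.) We show that this assertion and the conclusion drawn from it both fail when $d\geq2$, and we determine what holds instead. Their Theorem 3.6 is not contradicted, since it is the hypothesis $F^n\to F^0$ that breaks down.

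It is known that poor meshes can obstruct the approximation of gradients. The phenomenon goes back to the Schwarz lantern and is called locking in the finite element literature. Babuška and Aziz [1] and Oswald [12] analyze a planar family of such meshes, and Kučera [9] derives necessary conditions for convergence from bands of flat triangles. Locking bands and sheets of flat tetrahedra are examined in [13], and locking between overlapping meshes in [17]. Bounds on the Lipschitz modulus of interpolants appear in [5]. These studies give convergence conditions, particular failures, and remedies. We ask for *all* the limits that can occur under a Lipschitz constraint. The closest result in spirit that we know is due to Camar-Eddine and Seppecher [3], who determine the limits of three-dimensional elastic composites. From them we borrow the strategy of building general limits out of successively richer elementary ones. Here, however, there are no material coefficients to select, and the modulus must be preserved exactly.

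We work on the unit cube with constant pointwise bounds on the densities. Two properties of a partition turn out to matter: whether its simplexes meet face to face, and whether they are shape regular. The definition in [15] stipulates neither. For $d\ge3$, we prove that either property alone places no restriction at all on the limit of the spline classes. The limit can be any closed, convex, symmetric set between the $\kappa$-Lipschitz polynomials and all $\kappa$-Lipschitz functions (Theorem 3.4). A single inequality then decides whether a density lying strictly between the pointwise bounds is a possible limit of the estimator (Theorem 3.5). The partitions in these results are deterministic and are constructed for the purpose. We do not claim that common mesh generators produce them.

With both properties in force, consistency holds, and the worst-case approximation error of first-order epi-splines has exact order $h\log(1/h)$ (Theorems 4.1 and 4.2). For higher degrees we prove the same upper bound but not its sharpness. In the plane we establish inconsistency and show that the classification fails for triangulations, but we do not identify all planar limits.

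Section 2 reduces the statistical question to one about spline classes. Section 3 identifies their limits. Section 4 treats regular triangulations.

## 2 Framework

Throughout, $S=[0,1]^d$ with $d\ge2$, $p\ge1$ is an integer, $\kappa>0$, and $0<\alpha<1<\beta<\infty$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the uniform norm on $S$, and $\operatorname{lip}f$ for the smallest Lipschitz modulus of $f$. Let $\Pi$ be the polynomials of total degree at most $p$, let $N=\dim\Pi$, and set
$$L:=\{f:S\to\mathbb R\ :\ \operatorname{lip}f\le\kappa\}.$$
We often use the fact that a real-valued Lipschitz function on a subset of $\mathbb R^d$ extends to $\mathbb R^d$ with the same modulus [10].

### 2.1 Classes of Lipschitz Epi-Splines

A *partition* $\mathcal R$ is a finite collection of closed $d$-simplexes with disjoint interiors and union $S$. Its mesh size $\operatorname{msh}\mathcal R$ is the largest of their diameters. It is a *triangulation* if any two simplexes that meet do so in a common face. It is *$\vartheta$-regular* if each $\sigma\in\mathcal R$ contains a ball of radius $\vartheta\operatorname{diam}\sigma$. The Lipschitz epi-splines on $\mathcal R$ form the set
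$$K(\mathcal R):=\{f\in L\ :\ f\text{ agrees with a member of }\Pi\text{ on each }\sigma\in\mathcal R\}.$$

We call $K\subset L$ *admissible* if it is uniformly closed and convex, $K=-K$, and $K\supset\Pi\cap L$. Every $K(\mathcal R)$ is admissible. Set-convergence, as well as the inner and outer limits InnLim and OutLim, refers to the uniform norm.

**2.1 Proposition** (compactness) *For admissible sets, set-convergence is equivalent to convergence in the Pompeiu-Hausdorff distance, and the admissible sets form a compact space.*

**Proof.** A closed convex set that contains all constants is invariant under addition of constants. An admissible set is therefore determined by its intersection with $\{f\in L:f(0)=0\}$, which is compact by the Arzelà-Ascoli theorem. The nonempty closed subsets of a compact metric space form a compact space in which the two notions of convergence agree. The defining properties of admissibility pass to limits. □

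### 2.2 Estimators

Let $F:=\{f\in L:\alpha\le f\le\beta\}$ and $F^0:=\{f\in F:\int f=1\}$. Suppose that $X^1,X^2,\dots$ are independent with density $f^0\in F^0$. Given partitions $\mathcal R^n$ and tolerances $0\le\varepsilon^n\to0$, the estimator of [15, Subsection 4.10] is
$$\hat f^n\in\varepsilon^n\text{-}\operatorname*{argmin}_{f\in F^n}\ -\frac1n\sum_{j=1}^n\log f(X^j),\qquad F^n:=\Big\{f\in F\cap K(\mathcal R^n):\Big|\int f-1\Big|\le\kappa\operatorname{msh}\mathcal R^n\Big\}.$$

On $F$, the hypo-distance and the uniform distance agree up to constant factors. Indeed, the former is at most the latter, and if $f(x)-g(x)=\delta>0$, then $(x,f(x))$ is at distance at least $\delta/(1+\kappa)$ from the hypograph of $g$. We therefore use the uniform norm.

For admissible $K$, let $f^K$ be the maximizer of $\int f^0\log f$ over $F^0\cap K$, that is, the Kullback-Leibler projection of $f^0$. It exists by compactness and is unique by strict concavity. Moreover, $f^K=f^0$ if and only if $f^0\in K$.

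**2.2 Proposition** (limit of the estimator) *Outside a null set that does not depend on the partitions, $\hat f^n\to f^K$ uniformly along every subsequence on which $\operatorname{msh}\mathcal R^n\to0$ and $K(\mathcal R^n)\to K$.*

**Proof.** Since $\{\log f:f\in F\}$ is uniformly compact, the strong law of large numbers holds uniformly over it, almost surely. We work on this event.

Choose $s^n\in K(\mathcal R^n)$ with $s^n\to f^K$. After adding constants, $\int s^n=1$. With $t^n=\|s^n-f^K\|_\infty/\min\{1-\alpha,\beta-1\}$, the functions $(1-t^n)s^n+t^n$ eventually belong to $F^n$, and they tend to $f^K$. Hence every cluster point $f$ of $\hat f^n$ satisfies $\int f^0\log f\ge\int f^0\log f^K$. It also lies in $F^0\cap K$, so it equals $f^K$. Compactness of $F$ completes the proof. □

## 3 Limits of Sieves

We proceed in three stages. We first make splines polynomial on a prescribed open set. We next arrange the components of that set into a linkage that enforces prescribed linear equations. Finally, we obtain general convex constraints from linear equations. In proofs that concern only spline classes, we scale so that $\kappa=1$. We assume $d\ge3$ until Subsection 3.5.

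### 3.1 Rigid Regions

The following is a simple case of the extension theorems of piecewise linear topology; see [2, Chapter I]. It also holds for $d=2$.

**3.1 Lemma** (insertion of edges) *Let $\mathcal T$ be a triangulation and let $I_1,\dots,I_r$ be disjoint segments in $\operatorname{int}S$. Suppose that $\operatorname{msh}\mathcal T$ and the lengths of the segments are at most $h$. Then there is a triangulation with mesh size at most $3h$ that has every $I_j$ as an edge, and whose simplexes not in $\mathcal T$ lie within distance $3h$ of $\bigcup_j I_j$.*

**Proof.** Choose disjoint convex polytopes $P_j\subset\operatorname{int}S$, within distance $h$ of $I_j$, such that $I_j\subset\operatorname{int}P_j$. Cut the simplexes that meet $\bigcup_jP_j$ by all facet hyperplanes of these polytopes, and take the barycentric subdivision of the resulting cells. Treat the remaining faces of $\mathcal T$ in order of increasing dimension, coning a face from its barycenter if its boundary has been subdivided. This yields a triangulation in which each $P_j$ is a union of simplexes.

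Write $I_j=[a,b]$. Replace the triangulation of $P_j$ by the cone from $a$ over its triangulated boundary. Since $b\notin\partial P_j$, the smallest face containing $b$ has $a$ as a vertex. Stellar subdivision at $b$ therefore creates the edge $[a,b]$ and leaves $\partial P_j$ unchanged. The stated bounds follow from the construction. □

We next fix a periodic pattern that depends only on $d$ and $p$. Choose primitive vectors $u_1,\dots,u_M\in\mathbb Z^d$ such that the operators $\partial_{u_i}^{p+1}$ span all partial derivatives of order $p+1$. This is possible because a homogeneous polynomial that vanishes on $\mathbb Z^d$ is zero. Choose rational points $a_i$ such that the sets $a_i+\mathbb Ru_i+\mathbb Z^d$ are pairwise disjoint. This requires only that $a_i-a_j$ avoid $\mathbb Z^d+\operatorname{span}\{u_i,u_j\}$ for $i\ne j$, and that set is closed and nowhere dense because $d\ge3$.

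The *rods* are the integer translates of
$$I_i=a_i+[0,\tfrac23]u_i\qquad\text{and}\qquad I_i'=a_i+[\tfrac12,\tfrac76]u_i .$$
They cover the chosen lines. Consecutive rods on a line overlap in a segment of positive length, and all other pairs of rods are disjoint.

Choose rational $d$-simplexes that have $I_i$ and $I_i'$, respectively, as an edge and lie on opposite sides of a hyperplane containing $a_i+\mathbb Ru_i$. Take them so thin that their integer translates, called *pegs*, have disjoint interiors. The facet hyperplanes of the pegs and of the unit lattice cubes form a locally finite periodic arrangement. Let $\mathcal G$ be its barycentric subdivision. Every peg and every lattice cube is a union of simplexes of $\mathcal G$.

Up to translation, the pegs and the simplexes of $\mathcal G$ form a finite list. A partition is *patterned* if, for some $h>0$, each of its simplexes is a translate of $h$ times a member of this list. All patterned partitions are $\vartheta$-regular for a single $\vartheta=\vartheta(d,p)>0$. For $1/h\in\mathbb N$, the simplexes of $h\mathcal G$ in $S$ form a triangulation $\mathcal G^h$.

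We call a set *attainable* if it is the limit of $K(\mathcal R^n)$ along a sequence of triangulations and also along a sequence of patterned partitions, in both cases with vanishing mesh size. By Proposition 2.1 and a diagonal argument, limits of attainable sets are attainable.

**3.2 Proposition** (rigid regions) *For every open $U\subset\operatorname{int}S$, the set*
$$K_U:=\{f\in L\ :\ f\text{ agrees with a member of }\Pi\text{ on each component of }U\}$$
*is attainable. Moreover, $K(\mathcal G^h)\to L$ as $h\to0$.*

**Proof.** Let $\delta=\sqrt h$ and scale all rods and pegs by $h$. Call a rod *active* if its distance to the complement of $U$ exceeds $2\delta$. For small $h$, we construct partitions $\mathcal R^h$ of each kind with the following properties.

(a) $\operatorname{msh}\mathcal R^h\le Ch$, and the simplexes of $\mathcal R^h$ not in $\mathcal G^h$ lie within distance $Ch$ of the active rods.

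(b) Every member of $K(\mathcal R^h)$ is within $h$ of a function in $L$ whose restriction to each active rod is a polynomial of degree at most $p$.

For a patterned partition, start from $\mathcal G^h$ and, for each active rod, replace the simplexes in its peg by the peg itself. Both properties are immediate.

For a triangulation, shift the active rods of type $I_i'$ a small distance $\eta$ in a fixed direction orthogonal to $u_i$. The active rods are then disjoint, and Lemma 3.1 applied to $\mathcal G^h$ gives (a). As $\eta\to0$ with $h$ fixed, every uniform limit of Lipschitz epi-splines on these triangulations is a polynomial of degree at most $p$ on each unshifted active rod. By compactness of $L$ modulo constants, (b) holds for small $\eta$.

Suppose that $f\in\operatorname{OutLim}K(\mathcal R^h)$, and let $B$ be a ball with closure in $U$. For small $h$, all rods that meet $B$ are active. Because consecutive rods overlap, a function as in (b) is a single polynomial on the intersection of $B$ with any one of the scaled lines. The lines with direction $u_i$ become dense as $h\to0$. Thus all differences of $f$ of order $p+1$ in direction $u_i$ vanish in $B$, and
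$$\partial_{u_i}^{p+1}f=0\quad\text{in }U,\qquad i=1,\dots,M,\tag{1}$$
in the sense of distributions. By the choice of the $u_i$, we have $f\in K_U$.

Conversely, let $f\in K_U$. Extend $f$ to $\mathbb R^d$ and convolve it with a smooth probability kernel scaled to radius $\delta$. The result $g$ satisfies
$$\operatorname{lip}g\le1,\qquad\|g-f\|_\infty\le\delta,\qquad\|D^2g\|\le C/\delta .$$
Convolution preserves $\Pi$. By (a), $g$ therefore agrees with a member of $\Pi$ on every simplex of $\mathcal R^h$ not in $\mathcal G^h$, provided that $h$ is small.

Let $s$ be the Lagrange interpolant of $g$ of degree $p$, taken on $\mathcal G^h$ in the patterned case and on $\mathcal R^h$ in the other case. In both cases $s$ is continuous, is piecewise polynomial on $\mathcal R^h$, and equals $g$ on the simplexes not in $\mathcal G^h$. The remaining simplexes have finitely many shapes, and interpolation reproduces affine functions. On them, Taylor's formula gives $|s-g|\le Ch^2/\delta$ and $|\nabla s-\nabla g|\le Ch/\delta=C\delta$. Hence $s/(1+C\delta)$ belongs to $K(\mathcal R^h)$ and tends to $f$.

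The last assertion is the case $U=\emptyset$. □

### 3.2 Linear Constraints

If two components of $U$ touch at a point, their polynomials must agree there. We use such contacts to transmit a running sum through $S$. The sum is carried at a vanishingly small amplitude, so that in the limit it uses none of the Lipschitz modulus. By a *discrete functional* we mean a finite linear combination of evaluations at points of $\operatorname{int}S$.

**3.3 Proposition** (linear constraints) *Let $\lambda_1,\dots,\lambda_r$ be discrete functionals that vanish on $\Pi$, and let $W$ be their common kernel. Then $W\cap L$ is attainable.*

**Proof.** *Step 1: reduction.* We may assume that the $\lambda_j$ are linearly independent. Choose $\varphi_1,\dots,\varphi_r\in L$ such that the matrix $(\lambda_j(\varphi_i))$ is invertible. Given $f\in W\cap L$, Proposition 3.2 provides $s^h,\varphi_i^h\in K(\mathcal G^h)$ that tend to $f$ and $\varphi_i$. There are coefficients $c_i^h\to0$ with $s^h-\sum_ic_i^h\varphi_i^h\in W$. Division by $1+\sum_i|c_i^h|$ shows that $W\cap K(\mathcal G^h)\to W\cap L$.

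It now suffices to find, for each triangulation $\mathcal T$, open sets $U^\tau\subset\operatorname{int}S$ such that
$$K_{U^\tau}\subset W\ \text{ for small }\tau>0,\qquad W\cap K(\mathcal T)\subset\operatorname*{InnLim}_{\tau\downarrow0}K_{U^\tau}.\tag{2}$$
Indeed, any cluster point of $K_{U^\tau}$ is then attainable and lies between $W\cap K(\mathcal T)$ and $W\cap L$. Taking $\mathcal T=\mathcal G^h$ and $h\to0$ gives the result.

*Step 2: a functional as a sum of jumps.* Fix one of the functionals, $\lambda(f)=\sum_x\lambda_xf(x)$. Assign to each point $x$ of its support a simplex $\sigma(x)\in\mathcal T$ that contains it. For a family $q=(q_\sigma)_{\sigma\in\mathcal T}$ in $\Pi$, with no continuity imposed, set
$$\Lambda(q):=\sum_x\lambda_xq_{\sigma(x)}(x).$$
Then $\Lambda(q)=0$ whenever all $q_\sigma$ coincide.

For each facet shared by two simplexes, choose $2N$ points of the form $y+\theta\nu$. Here $\nu$ is a unit normal to the facet, $\theta\in\mathbb R$ varies with the point, and the base points $y$ lie in the relative interior of the facet. For a generic choice, the base points are distinct and lie outside the support of $\lambda$, and the values at any $N$ of the $2N$ points determine a member of $\Pi$. Each of the $2N$ evaluations on $\Pi$ is then a combination of the others. Consequently, they satisfy a linear relation in which every coefficient is nonzero.

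Put $y^\tau=y+\tau\theta\nu$. For $\tau>0$, these $2N$ points are the images of the original ones under an invertible affine map. They therefore still determine members of $\Pi$, and they satisfy the same relation.

Form the multigraph with vertex set $\mathcal T$ in which each base point is an edge between the two simplexes that contain it. It is connected and all its degrees are even. Hence it has an Euler circuit $\sigma_0,y_1,\sigma_1,\dots,y_m,\sigma_m=\sigma_0$. Define the jumps
$$J_k^\tau(q):=(q_{\sigma_k}-q_{\sigma_{k-1}})(y_k^\tau),\qquad k=1,\dots,m.$$
The relations just found give numbers $\gamma_k\ne0$, independent of $\tau$, with $\sum_k\gamma_kJ_k^\tau=0$ identically.

If all jumps vanish, then all $q_\sigma$ coincide and $\Lambda(q)=0$. Hence $\Lambda=\sum_k\zeta_k^\tau J_k^\tau$ for some numbers $\zeta_k^\tau$. Set $\omega^\tau=\tau/(1+\max_k|\zeta_k^\tau|)$ and $c_k^\tau=\gamma_k+\omega^\tau\zeta_k^\tau$. Then
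$$\sum_{k=1}^mc_k^\tau J_k^\tau=\omega^\tau\Lambda,\qquad\omega^\tau>0,\qquad c_k^\tau\to\gamma_k\ne0.\tag{3}$$

*Step 3: carriers.* For $1\le k<m$, choose $\psi_k=l_1\cdots l_p$, where the $l_i$ are affine functions whose zero sets are distinct hyperplanes meeting $\operatorname{int}\sigma_k$, such that
$$\psi_k(y_k)=1/\gamma_k,\qquad\psi_k(y_{k+1})=1/\gamma_{k+1}.$$
To do so, give $l_1$ these two values, and give the other factors the value 1 at both points. Require also that $l_i$ vanish at a point of $\operatorname{int}\sigma_k$ that lies off the line through $y_k,y_{k+1}$ and off the earlier hyperplanes.

Consider the points of $\operatorname{int}\sigma_k$ that lie on exactly one of the hyperplanes, omitting the finitely many points already in use. A member of $\Pi$ that vanishes at all of them is divisible by every $l_i$, so it is a multiple of $\psi_k$. We can therefore select a set $Z_k$ of $N-1$ such points whose evaluations on $\Pi$ are independent. Note that $\nabla\psi_k\neq0$ on $Z_k$.

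By (3), adding a small affine function to $\psi_k$ yields polynomials $\psi_k^\tau\to\psi_k$ with
$$\psi_k^\tau(y_k^\tau)=1/c_k^\tau,\qquad\psi_k^\tau(y_{k+1}^\tau)=1/c_{k+1}^\tau.\tag{4}$$
Each $z\in Z_k$ is a limit of zeros $z^\tau$ of $\psi_k^\tau$. For small $\tau$, the evaluations at these zeros remain independent, so their common kernel in $\Pi$ is spanned by $\psi_k^\tau$. For $x$ in the support of $\lambda$, set $x^\tau=x$.

*Step 4: the linkage.* We introduce finitely many *bodies*. Each has a home simplex and a nonempty finite set of *nodes* in that simplex.

- For $\sigma\in\mathcal T$, the body $A_\sigma$ has home $\sigma$. Its nodes are the support points $x$ with $\sigma(x)=\sigma$ and the points of all $Z_k$ with $\sigma_k=\sigma$. The body $A_{\sigma_0}$ also has the nodes $y_1$ and $y_m$.
- For $1\le k<m$, the body $B_k$ has home $\sigma_k$ and nodes $Z_k\cup\{y_k,y_{k+1}\}$.

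An assignment of polynomials $\pi_b\in\Pi$ to the bodies is *$\tau$-compatible* if $\pi_b(y^\tau)=\pi_{b'}(y^\tau)$ whenever $y$ is a node of both $b$ and $b'$. Write $q_\sigma$ for the polynomial of $A_\sigma$. Compatibility at $Z_k$ means that $B_k$ has the polynomial $q_{\sigma_k}+t_k\psi_k^\tau$ for some $t_k\in\mathbb R$. With $t_0=t_m=0$, and in view of (4), compatibility at $y_k$ then means
$$t_{k-1}-t_k=c_k^\tau J_k^\tau(q),\qquad k=1,\dots,m.\tag{5}$$
Summing (5) and using (3), we obtain the first of two facts.

(I) Every $\tau$-compatible assignment satisfies $\Lambda(q)=0$.

(II) If $s\in K(\mathcal T)$ and $\lambda(s)=0$, then there are $\tau$-compatible assignments $\pi_b^\tau$ in which $A_\sigma$ has the polynomial of $s$ on $\sigma$, and every $\pi_b^\tau$ tends to the polynomial of $s$ on the home of $b$.

For (II), let $q$ consist of the pieces of $s$ and put $t_k=-\sum_{i\le k}c_i^\tau J_i^\tau(q)$. Then $t_m=0$ by (3). Continuity of $s$ gives $J_i^\tau(q)\to0$, and hence $t_k\to0$.

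Carry out Steps 2–4 for each $\lambda_j$, with separate bodies. Choose all base points and all points of the sets $Z_k$ distinct from one another and from all the supports. Different linkages can then share only support points. At such a point $x$, the polynomials in (II) all take the value $s(x)$. Thus (I) holds for every $\lambda_j$, and (II) holds for the combined linkage whenever $s\in W\cap K(\mathcal T)$.

*Step 5: realization by open sets.* Give each body $b$ a center $o_b$ in the interior of its home. Since $d\ge3$, a generic choice has the following properties for distinct bodies $b,b'$ with respective nodes $y,y'$. If $y\ne y'$, then $o_b,o_{b'},y,y'$ are affinely independent. If $y=y'$, then $o_b,o_{b'},y$ are not collinear.

Let $D_b$ be a small closed ball about $o_b$ in the interior of the home of $b$, and set
$$P_{b,y}:=\operatorname{conv}(D_b\cup\{y\}),\qquad U_b:=\bigcup_{y\text{ node of }b}\operatorname{int}P_{b,y}.$$
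Each $U_b$ is open and connected, and its closure lies in the home of $b$. If the balls are small enough and $b\ne b'$, then $P_{b,y}$ and $P_{b',y'}$ are disjoint for $y\ne y'$. For $y=y'$, they lie in closed cones that meet only at their apex $y$. Hence there is $c>0$ such that, for $x\in P_{b,y}$ and $x'\in P_{b',y'}$,
$$|x-x'|\ge c\ \text{ if }y\ne y',\qquad|x-x'|\ge c\,(|x-y|+|x'-y|)\ \text{ if }y=y'.\tag{6}$$

Choose smooth functions $\chi_y$, one for each node, with $\chi_y(y)=1$ and disjoint compact supports in $\operatorname{int}S$. Define
$$\Phi^\tau(x):=x+\sum_y\chi_y(x)(y^\tau-y),\qquad U^\tau:=\bigcup_b\Phi^\tau(U_b).$$
The maps $\Phi^\tau$ tend to the identity in $C^1$. For small $\tau$ they are diffeomorphisms of $S$, and $\Phi^\tau(y)=y^\tau$ at every node.

If $f\in K_{U^\tau}$, then $f$ equals some $\pi_b\in\Pi$ on $\Phi^\tau(U_b)$. By continuity, $\pi_b(y^\tau)=f(y^\tau)$ for each node $y$ of $b$. The assignment is therefore $\tau$-compatible, and (I) yields $\lambda_j(f)=0$ for all $j$. This is the first part of (2).

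For the second part, let $s\in W\cap K(\mathcal T)$ and take $\pi_b^\tau$ from (II). The functions $\pi_b^\tau\circ\Phi^\tau-s$ tend to zero in $C^1$ on the home of $b$, and they agree at shared nodes. Their restrictions to the sets $\operatorname{cl}U_b$ thus define a single function $e^\tau$, and (6) shows that $\operatorname{lip}e^\tau\to0$. Extend $e^\tau$ to $S$ with the same modulus, and set
$$f^\tau:=(s+e^\tau)\circ(\Phi^\tau)^{-1}.$$
Then $f^\tau=\pi_b^\tau$ on $\Phi^\tau(U_b)$, $f^\tau\to s$ uniformly, and $\limsup\operatorname{lip}f^\tau\le1$. Consequently $f^\tau/\max\{1,\operatorname{lip}f^\tau\}$ belongs to $K_{U^\tau}$ and tends to $s$. □

### 3.3 Main Results: Classification of Limits

**3.4 Theorem** (limits of spline classes) *Let $d\ge3$ and $p\geq1$. For $K\subset L$, the following are equivalent:*

*(i) $K$ is admissible.*

*(ii) $K(\mathcal R^n)\to K$ for some triangulations with $\operatorname{msh}\mathcal R^n\to0$.*

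*(iii) $K(\mathcal R^n)\to K$ for some patterned, and hence $\vartheta(d,p)$-regular, partitions with $\operatorname{msh}\mathcal R^n\to0$.*

**Proof.** By Proposition 2.1, each of (ii) and (iii) implies (i). Let $K$ be admissible and $\varepsilon\in(0,1)$. It suffices to find a set $W\cap L$ as in Proposition 3.3 within distance $(2+\sqrt d)\varepsilon$ of $K$.

If $f\in L\setminus K$, then the restriction of $f$ to a sufficiently fine finite net in $\operatorname{int}S$ has positive distance from the restrictions of the members of $K$. Separation gives a discrete functional $\mu$ with $\sup_K|\mu|<1<\mu(f)$. It vanishes on constants. By compactness of $L$ modulo constants, there are finitely many such functionals $\mu_1,\dots,\mu_r$ for which
$$K':=\{f\in L\ :\ |\mu_j(f)|\le1,\ j=1,\dots,r\}$$
lies within $\varepsilon$ of $K$.

Equip $\Pi$ modulo constants with the norm $\operatorname{lip}$. Since $K\supset\Pi\cap L$, each $\mu_j$ has dual norm less than 1 on this space. The dual unit ball is the closed convex hull of the functionals $q\mapsto\partial_vq(x)$, with $x\in\operatorname{int}S$ and $|v|=1$. Hence $\mu_j$ lies in the interior of the convex hull of finitely many of them, given by pairs $(x_{ji},v_{ji})$.

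This property survives small perturbations of the functionals. We may therefore take all $x_{ji}$ distinct and replace derivatives by difference quotients. For small $\tau>0$, we obtain weights $w_{ji}\ge0$ with $\sum_iw_{ji}=1$ such that
$$\xi_j(f):=\sum_iw_{ji}\frac{f(x_{ji}+\tau v_{ji})-f(x_{ji})}{\tau}$$
agrees with $\mu_j$ on $\Pi$. Let $W$ be the common kernel of the $\mu_j-\xi_j$. Since $|\xi_j|\le1$ on $L$, we have $W\cap L\subset K'$.

It remains to approximate each $f\in K$ from $W\cap L$, and we may assume that $f(0)=0$. Let $Y$ be a finite $\varepsilon$-net of $S$ that contains the $x_{ji}$ and the supports of the $\mu_j$. Take $4\tau$ smaller than $\varepsilon$ times the least distance between points of $Y$. Define
$$g=(1-\varepsilon)f\ \text{ on }Y,\qquad g(x_{ji}+\tau v_{ji})=g(x_{ji})+\tau\mu_j(g).$$
Since $|\mu_j(g)|\le1$, the Lipschitz inequality with modulus 1 holds for each pair $x_{ji},\,x_{ji}+\tau v_{ji}$. Any other pair $x,x'$ lies within $\tau$ of distinct points $y,y'\in Y$, and
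$$|g(x)-g(x')|\le(1-\varepsilon)|y-y'|+2\tau\le|y-y'|-2\tau\le|x-x'|.$$
Thus $g$ extends to a member of $L$. By construction $\xi_j(g)=\mu_j(g)$ for all $j$, and $\|g-f\|_\infty\le(2+\sqrt d)\varepsilon$. □

By Proposition 2.2, the set of densities at which the estimator is consistent can be any set of the form $F^0\cap K$ with $K$ admissible. The choice $K=\Pi\cap L$ gives a single sequence of partitions along which the estimator tends to a polynomial for every $f^0\in F^0$. We next describe the possible limits for a given $f^0$.

**3.5 Theorem** (limits of estimators) *Let $d\ge3$ and $f^0,f^\star\in F^0$. Define*
$$\ell(f):=\int\frac{f^0(x)}{f^\star(x)}\Big(f(x)-\int f\Big)dx$$
*and consider the condition*
$$\sup\{\ell(q):q\in\Pi\cap L\}\le\ell(f^\star).\tag{7}$$

*(i) If (7) holds, then $\hat f^n\to f^\star$ almost surely along some triangulations, and along some patterned partitions, with vanishing mesh size.*

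*(ii) If $\alpha<f^\star<\beta$ on $S$ and $\hat f^n\to f^\star$ almost surely along some partitions with vanishing mesh size, then (7) holds.*

**Proof.** Under (7), the set $K=\{f\in L:|\ell(f)|\le\ell(f^\star)\}$ is admissible and contains $f^\star$. For $f\in F^0\cap K$,
$$\int f^0\log\frac f{f^\star}\le\int\frac{f^0}{f^\star}(f-f^\star)=\ell(f)-\ell(f^\star)\le0.$$
Hence $f^K=f^\star$, and (i) follows from Theorem 3.4 and Proposition 2.2.

In (ii), Propositions 2.1 and 2.2 give $f^\star=f^K$ for some admissible $K$. Let $q\in\Pi\cap L$ and add a constant so that $\int q=1$, which does not change $\ell(q)$. Then $f^\star+t(q-f^\star)\in F^0\cap K$ for small $t>0$. Differentiating the expected log-likelihood at $t=0$ gives $\ell(q)\le\ell(f^\star)$. □

### 3.4 Plug-In Estimators of Modes

For $p=1$, the next result applies to every nonuniform density in $F^0$ whose mean is the center of the cube.

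**3.6 Corollary** (arbitrary modes) *Let $d\ge3$, and suppose that $f^0\in F^0$ is nonconstant and has the same moments up to order $p$ as the uniform density. For every $x^\star\in S$, there are triangulations, and also patterned partitions, with vanishing mesh size along which $\operatorname{argmax}\hat f^n\to\{x^\star\}$ almost surely.*

**Proof.** Let $\Pi_0=\{q\in\Pi:\int q=0\}$, so that $\int f^0q=0$ on $\Pi_0$. The space $\mathbb R+f^0\Pi_0$ does not contain $f^0$. Indeed, if $f^0=c+f^0q$ with $q\in\Pi_0$, then multiplying by $q$ and integrating gives $\int f^0q^2=0$, so $f^0$ would be constant.

Let $w_0$ be the component of $f^0$ that is $L^2$-orthogonal to this space. It is Lipschitz continuous and $\int f^0w_0>0$. Let $w$ be the function
$$x\mapsto\max\{w_0(x),\ 1+\max w_0-A|x-x^\star|\}$$
minus its integral. Then $x^\star$ is the only maximizer of $w$, and $w\to w_0$ in $L^1$ as $A\to\infty$. For large $A$, therefore,
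$$\sup_{q\in\Pi_0\cap L}\Big|\int f^0wq\Big|<\int f^0w.$$

For small $t>0$, the function $f^\star=1+tw$ belongs to $F^0$. Moreover,
$$\ell(f^\star)=t\int f^0w+O(t^2),\qquad\ell(q)=-t\int f^0wq+O(t^2),$$
uniformly in $q\in\Pi_0\cap L$. Thus (7) holds for small $t$. Theorem 3.5 gives uniform convergence to $f^\star$, whose only mode is $x^\star$. □

### 3.5 The Plane

Inconsistency does not require a third dimension.

**3.7 Theorem** (consistency for all partitions) *Let $d\ge2$ and $f^0\in F^0$. If $f^0\in\Pi$, then $\hat f^n\to f^0$ almost surely whenever $\operatorname{msh}\mathcal R^n\to0$. If $f^0\notin\Pi$, then $\hat f^n$ tends almost surely to a density different from $f^0$ along some triangulations, and along some $\vartheta(d,p)$-regular partitions, with vanishing mesh size.*

**Proof.** If $f^0\in\Pi$, then $f^K=f^0$ for all admissible $K$, and Propositions 2.1 and 2.2 apply.

Otherwise, $\partial_{u_i}^{p+1}f^0\ne0$ in $\operatorname{int}S$ for one of the finitely many directions $u_i$ of Subsection 3.1. Carry out the construction of that subsection with this direction alone and $U=\operatorname{int}S$. The lines are now parallel, so $d\ge2$ suffices. By (1), any cluster point $K$ of the resulting spline classes excludes $f^0$. Along a sequence of these partitions with $K(\mathcal R^n)\to K$, we have $\hat f^n\to f^K\ne f^0$. □

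The classification, in contrast, does require $d\ge3$. The obstruction is a discrete form of Radó's gradient bound for saddle surfaces [14], which we derive from the following theorem of Floater [7].

Consider a continuous map into $\mathbb R^2$ that is affine on each triangle of a triangulated polygon. Suppose that it sends each interior vertex to a convex combination, with positive weights, of the images of its neighbors. Suppose also that it sends the boundary homeomorphically onto the boundary of a convex polygon. Then the map is injective, provided that no interior edge with both endpoints on the boundary is sent into the boundary.

**3.8 Proposition** (a planar obstruction) *If $d=2$, then $\Pi\cap L$ is not the limit of $K(\mathcal T^n)$ for any sequence of triangulations.*

**Proof.** In any triangulation, write each interior vertex as a convex combination of its neighbors with positive weights. Let $u$ be the piecewise affine function that equals $x_1x_2$ on $\partial S$ and satisfies the same averaging relations. It exists by the discrete maximum principle. We claim that $\operatorname{lip}u\le\sqrt2$.

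Let $|v|=1$ and $0\le t<1/\sqrt2$, and consider the map $x\mapsto x-tu(x)v$. On any three corners of $S$, the function $u$ agrees with an affine function of slope at most $\sqrt2$. The map therefore preserves the orientation of every triple of corners, and it sends the sides of $S$ affinely onto those of a strictly convex quadrilateral. An interior edge cannot have both endpoints on one side, so Floater's theorem shows that the map is injective. If $|\nabla u|>\sqrt2$ on some triangle, the choice $t=1/|\nabla u|$ and $v=t\nabla u$ would collapse that triangle. The claim follows.

A limit of $K(\mathcal T^n)$ thus contains positive multiples of $\bar u$ and $x_1^{p-1}\bar u$, where $\bar u$ is a uniform limit of such functions $u$. If both belonged to $\Pi$, then $\bar u$ would be affine. Its values at the corners rule this out. □

## 4 Regular Triangulations

We now impose both conditions on the partitions and allow any $d\ge2$.

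### 4.1 Approximation without Increasing the Modulus

Interpolation perturbs the gradient by an amount proportional to the second derivative. We therefore need a smooth approximation whose slope falls short of $\kappa$ wherever its graph is curved. We obtain one by applying log-sum-exp smoothing [11] to slightly flattened cones. The smoothing is a discrete version of the Hopf-Cole formula, and a similar logarithm arises in the vanishing viscosity limit for quadratic Hamilton-Jacobi equations [4].

**4.1 Theorem** (upper bound and consistency) *If $\mathcal T$ is a $\vartheta$-regular triangulation with $\operatorname{msh}\mathcal T\le h\le1/2$, then for every $f\in L$ there is a piecewise affine $s\in K(\mathcal T)$ with*
$$\|s-f\|_\infty\le C(d,\vartheta)\,\kappa\,h\log(1/h).$$
*Consequently, along $\vartheta$-regular triangulations with fixed $\vartheta$ and vanishing mesh size, $\hat f^n\to f^0$ almost surely for every $f^0\in F^0$ and every $p\ge1$.*

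**Proof.** Let $\kappa=1$ and $t=h/\vartheta$. Define
$$\varrho(z):=\sqrt{1+|z|^2/t^2},\qquad\psi(z):=t\big(\varrho(z)-\log\varrho(z)\big).$$
We have $t|\nabla\varrho|\le1$ and, in the operator norm, $t^2\|D^2\varrho\|\le1/\varrho$. Hence
$$|\nabla\psi|\le1-\frac1\varrho,\qquad t\|D^2\psi\|\le\Big(1-\frac1\varrho\Big)\frac1\varrho+\frac1{\varrho^2}=\frac1\varrho.$$
Together with $|z|/t\le\varrho\le1+|z|/t$, this gives
$$|\nabla\psi|^2+t\|D^2\psi\|\le1,\qquad|z|-t\log(1+|z|/t)\le\psi(z)\le|z|+t.\tag{8}$$

Let $Y\subset S$ be an $h$-net with $\#Y\le(C/h)^d$, and set
$$g(x):=-t\log\sum_{y\in Y}\exp\Big(-\frac{f(y)+\psi(x-y)}{t}\Big).$$
By (8) and the Lipschitz property of $f$,
$$-t\log(1+\sqrt d/t)-t\log\#Y\le g-f\le2h+t\quad\text{on }S.\tag{9}$$

For fixed $x$, let $E$ and $\operatorname{Cov}$ refer to the probability on $Y$ proportional to the summands. Then
$$\nabla g=E\nabla\psi,\qquad D^2g=ED^2\psi-t^{-1}\operatorname{Cov}(\nabla\psi).$$
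The norm of a covariance matrix is at most its trace, so
$$|\nabla g|^2+t\|D^2g\|\le E\big[|\nabla\psi|^2+t\|D^2\psi\|\big]\le1.$$
In particular, $|\nabla g|+\frac t2\|D^2g\|\le1$ everywhere.

Let $s$ be the piecewise affine interpolant of $g$ on $\mathcal T$. Given $\sigma\in\mathcal T$, let $x$ maximize $\|D^2g\|$ on $\sigma$. The difference between $s$ and the first-order Taylor polynomial of $g$ at $x$ is affine on $\sigma$. Its absolute value is at most $\frac12(\operatorname{diam}\sigma)^2\|D^2g(x)\|$ at the vertices, and hence on all of $\sigma$. Using the inscribed ball, we obtain
$$|\nabla s|\le|\nabla g(x)|+\frac h{2\vartheta}\|D^2g(x)\|\le1\quad\text{on }\sigma.$$
Thus $s\in K(\mathcal T)$. Since $\operatorname{lip}g\le1$, we also have $\|s-g\|_\infty\le h$, and (9) gives the bound. The last assertion follows from Proposition 2.2 with $K=L$. □

### 4.2 Necessity of the Logarithm

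For $1/h\in\mathbb N$, the *standard triangulation* $\mathcal T^h$ divides $S$ into cubes of side $h$, and divides each cube into the $d!$ simplexes given by the orderings of its local coordinates. Its mesh size is $\sqrt d\,h$.

**4.2 Theorem** (lower bound) *Let $p=1$, $r_0\in(0,1]$, and $f(x)=\kappa\min\{|x|,r_0\}$. There is an absolute constant $c>0$ such that, for all sufficiently small $h$,*
$$\|s-f\|_\infty\ge c\,\kappa\,h\log(1/h)\qquad\text{for every }s\in K(\mathcal T^h).$$

**Proof.** Let $\kappa=1$. Restriction to the face $x_3=\dots=x_d=0$ reduces the claim to $d=2$, where the edges have directions $(1,0)$, $(0,1)$, and $(1,1)$. Set $e(x)=x/|x|$ and
$$w:=1-\nabla s\cdot e=\tfrac12(1-|\nabla s|^2)+\tfrac12|\nabla s-e|^2 .$$
Both terms on the right are nonnegative. Integration along rays from the origin gives
$$\int_{S\cap\{|x|\le r_0\}}\frac{w(x)}{|x|}\,dx\le\pi\|s-f\|_\infty.\tag{10}$$

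For $r\le r_0/2$, let $B_r$ and $B_r'$ be the open discs with center $r(\cos\frac\pi8,\sin\frac\pi8)$ and radii $r/20$ and $r/10$. On $B_r'$, we have $|e\cdot\nu|\ge1/4$ for every unit normal $\nu$ to an edge. If $r\ge C_1h$, with $C_1$ a large absolute constant, then every triangle that meets $B_r$ lies in $B_r'$, and $e$ oscillates by at most $1/16$ on it.

Consider an edge that meets $B_r$ at a point $x$. Let $a,a'$ be the gradients of $s$ on the adjacent triangles, and let $\bar w,\bar w'$ be the averages of $w$ over them. We claim that
$$|a-a'|\le1024\,(\bar w+\bar w').\tag{11}$$
Suppose first that $a$ and $a'$ are both within $1/8$ of $e(x)$. Then $|(a+a')\cdot\nu|\ge1/4$. Continuity of $s$ makes $a-a'$ parallel to $\nu$, so
$$|a-a'|\le4\big||a|^2-|a'|^2\big|\le8(\bar w+\bar w').$$
Otherwise, $|\nabla s-e|\ge1/16$ throughout one of the two triangles. Then $\bar w+\bar w'\ge1/512$, while $|a-a'|\le2$. This proves (11).

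Let $Q_r=\int_{B_r'}w$. Multiplying (11) by the edge lengths and summing, we find that the total variation of $\nabla s$ in $B_r$ is at most $CQ_r/h$. The Poincaré inequality for functions of bounded variation [6, Chapter 5] provides a constant vector $b$ with
$$\int_{B_r}|\nabla s-b|\le CrQ_r/h.$$
Since $|\nabla s-e|^2\le2w$, we also have $\int_{B_r}|\nabla s-e|\le Cr\sqrt{Q_r}$. By scaling, $\int_{B_r}|e-b|\ge c_1r^2$ for every constant vector $b$, with $c_1>0$ absolute. Therefore
$$c_1r\le CQ_r/h+C\sqrt{Q_r},$$
which implies $Q_r\ge c_2\min\{rh,r^2\}=c_2rh$.

The discs $B_r'$ with $r=2^{-j}r_0$, $j\ge1$, are disjoint and lie in the domain of integration in (10). Each one with $r\ge C_1h$ contributes at least $c_2h/2$. There are $\lfloor\log_2(r_0/(C_1h))\rfloor$ such discs, and the conclusion follows. □

For small $r_0$, adding a constant to the function in Theorem 4.2 produces a density $f^0\in F^0$. At this density, every first-order epi-spline estimate on a sufficiently fine standard triangulation has error at least a constant multiple of $h\log(1/h)$, in the uniform norm and in the hypo-distance, regardless of the sample size.
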